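# ANCHORING CAN DESTROY THE CONVERGENCE OF BACKTRACKING METHODS FOR SMOOTH CONVEX FUNCTIONS ON $\ell^2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang's algorithm for split fixed point and variational inclusion problems combines a Halpern anchor with backtracking, and is stated to converge strongly for continuous pseudocontractions. We show that in infinite dimensions this combination already fails in unconstrained convex minimization. For every admissible choice of parameters and anchor weights, we construct a convex, Lipschitz, $C^\infty$ function on $\ell^2$, an anchor and a starting point for which the iterates do not converge even weakly. The same holds for the anchored gradient method with Armijo's rule or the rule of Bello Cruz and Nghia. With the anchor removed, each method converges weakly on the function that defeats it. We also show that, for any Lipschitz constant $L\ge1$ large enough to let its second line search backtrack, Zhang's algorithm has no uniform last-iterate residual rate on $L$-Lipschitz pseudocontractions.

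*2020 Mathematics Subject Classification.* 47H10, 47J25, 65K15, 90C25.

*Key words and phrases.* Split problem, pseudocontraction, Halpern iteration, line search, counterexample.

## 1. Introduction

Consider real Hilbert spaces $\mathcal H_1,\mathcal H_2$ and a nonzero bounded linear operator $A:\mathcal H_1\to\mathcal H_2$. On each $\mathcal H_i$ take a maximal monotone operator $\phi_i$, a $\kappa_i$-inverse strongly monotone mapping $\psi_i$ and a continuous pseudocontraction $\varphi_i$. Zhang [18] studies the problem of finding $p$ with
$$p\in Fix(\varphi_1)\cap(\phi_1+\psi_1)^{-1}(0),\qquad Ap\in Fix(\varphi_2)\cap(\phi_2+\psi_2)^{-1}(0).\tag{1.1}$$
Its solution set is denoted by $\Gamma$.

Put $J_i=(I+\omega_i\phi_i)^{-1}(I-\omega_i\psi_i)$. For $x\in\mathcal H_i$, let $\alpha$ be the first of $\delta,\delta\epsilon,\delta\epsilon^2,\dots$ for which $s=(1-\alpha)x+\alpha\varphi_i(x)$ satisfies
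$$\alpha^2\|\varphi_i(x)-\varphi_i(s)\|^2\le\delta_i\|x-s\|^2,\tag{1.2}$$
and set $W_i(x)=(1-\frac\alpha2)x+\frac\alpha2\varphi_i(s)$. Algorithm 3.1 of [18], with anchor $\hat v$, is
$$w_n=W_1J_1x_n,\qquad x_{n+1}=\beta_n\hat v+(1-\beta_n)\big(w_n-\beta A^*(Aw_n-W_2J_2Aw_n)\big).\tag{1.3}$$
Its parameters are *admissible* if $0<\beta<\|A\|^{-2}$, $0<\omega_i<2\kappa_i$, $\delta_1,\delta_2,\epsilon\in(0,1)$, $0<\delta<\frac12(1-\max\{\delta_1,\delta_2\})$ and
$$\beta_n\in(0,1),\qquad\beta_n\to0,\qquad\sum\beta_n=\infty.\tag{1.4}$$
Theorem 3.2 of [18] asserts that then $x_n\to proj_\Gamma(\hat v)$ whenever $\Gamma\neq\emptyset$.

**Special case.** Take $\phi_i=\psi_i=0$, $\varphi_2=I$ and $\varphi_1=I-\nabla f$ with $f$ convex. Then (1.1) is the minimization of $f$, and (1.3) becomes $x_{n+1}=\beta_n\hat v+(1-\beta_n)W_1x_n$.

The purpose of Halpern's anchor [11] is to turn weak convergence into strong convergence. Some such device is needed, by the examples of Genel and Lindenstrauss [9] and Hundal [12]; see [5] for a recent development. In those examples the iterates still converge weakly to a solution. Backtracking in infinite dimensions is usually analyzed under uniform continuity on bounded sets [6, 13, 17], whereas [18] assumes only continuity. Line searches are known to stall at the kinks of nonsmooth convex functions [3]. For $C^k$ convex functions, Bolte and Pauwels [7] showed that exact line search can produce divergent iterates, but there the function values still tend to the minimum.

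Our main result, Theorem 3.1, shows that the anchor itself can cause failure. Given any admissible parameters, there is a convex, Lipschitz, $C^\infty$ function on $\ell^2$ for which the iteration without anchor converges weakly from every point. Yet, for a suitable anchor and starting point, the anchored iterates have no weak limit, and their function values return infinitely often almost to $f(\hat v)$. The same construction defeats the anchored gradient method with Armijo's rule [2] or the rule of [6]. Thus [18, Theorem 3.2] is false as stated. Uniform continuity on bounded sets repairs it (Remark 3.3), but smoothness and a convex potential do not.

For Lipschitz pseudocontractions one may ask for a rate. Last-iterate residual rates are known for Halpern's iteration [15] and for the extragradient method with a constant step [10]. Theorem 4.1 shows that (1.3) has none on $L$-Lipschitz pseudocontractions when $L\ge1$ and $\delta L>\sqrt{\delta_2}$. We make no claim for $\delta L\le\sqrt{\delta_2}$, where the second line search never backtracks.

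## 2. Notations and Lemmas

Standard facts on averaged mappings and convex functions are used as in [4]. Let $f$ be convex and $C^1$, and write $F=\nabla f$ and $s=x-\alpha F(x)$. We consider three rules. Each accepts the first $\alpha\in\{\delta,\delta\epsilon,\dots\}$ that passes a test, where $\delta>0$ and $\epsilon,\sigma,\delta_1\in(0,1)$.

- **(Z)** The test is $\|F(s)-(1-\alpha)F(x)\|^2\le\delta_1\|F(x)\|^2$, and $W(x)=x-\frac\alpha2(\alpha F(x)+F(s))$. Here $\delta<\frac12(1-\delta_1)$.
- **(A)** The test is $f(s)\le f(x)-\sigma\alpha\|F(x)\|^2$, and $W(x)=s$.
- **(B)** The test is $\|F(s)-F(x)\|\le\sigma\|F(x)\|$, and $W(x)=s$.

Rule (Z) gives the mapping $W_1$ for $\varphi_1=I-F$. Rules (A) and (B) come from [2] and [6]. Near a point where $F\ne0$, all sufficiently small steps pass each test. In all three cases $x-W(x)$ is a nonnegative combination of $F(x)$ and $F(s)$ with total weight at most $\delta$, and
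$$\|W(x)-x\|\le\alpha\|F(x)\|.\tag{2.1}$$
For (Z), this holds because the test gives $\|\alpha F(x)+F(s)\|\le2\|F(x)\|$.

**Lemma 2.1.** *For each rule there are $0<\mu\le\min\{1,1/(2\delta)\}$ and a trial step $\bar\alpha$ with the following properties. Let $g,\tilde g$ be convex with $\mu$-Lipschitz gradients, and let $T_g$ be the update for $g$ with step $\bar\alpha$.*

*(i) The line search for $g$ returns $\bar\alpha$ wherever $\nabla g\ne0$.*

*(ii) $T_g$ is averaged and surjective, and $\|T_g-T_{\tilde g}\|_\infty\le\delta\|\nabla g-\nabla\tilde g\|_\infty$.*

*(iii) If $g\ge0=g(0)$, then $g(T_g^\nu z)\to0$ as $\nu\to\infty$, uniformly on bounded sets.*

*Proof.* For (A) and (B), take $\bar\alpha=\delta$ and $\delta\mu\le\min\{\sigma,1-\sigma\}$. For (Z), let $\bar\alpha$ be the largest trial step not exceeding $\sqrt{\delta_1}$. Since $I-\nabla g$ is nonexpansive, the norm on the left of the test lies between $(1-\mu)\alpha\|\nabla g(x)\|$ and $\alpha\|\nabla g(x)\|$. This gives (i) for small $\mu$.

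The mapping $T_g$ is either $I-\delta\nabla g$ or $(1-\frac{\bar\alpha}2)I+\frac{\bar\alpha}2(I-\nabla g)(I-\bar\alpha\nabla g)$. These formulas give averagedness and the estimate in (ii). They also show that $I-T_g$ is $\frac12$-Lipschitz, so $T_g$ is surjective.

For (iii), averagedness gives $\|T_g^\nu z\|\le\|z\|$ and $\|T_g^\nu z-T_g^{\nu+1}z\|\le C\|z\|/\sqrt{\nu+1}$. Now use $\|z-T_gz\|\ge\frac{\bar\alpha}2\|\nabla g(z)\|$ and $g(z)\le\|\nabla g(z)\|\|z\|$. □

**Lemma 2.2.** *For each rule there is $Q\ge1$ with the following property. Let $e$ be a unit vector, and let $F(x)=Ge+F^\perp$ with $F^\perp\perp e$ and $G\ge Q\|F^\perp\|$. Suppose that, for some $\zeta>0$ and all $\alpha\in[0,\delta]$,*
$$f(s)\ge f(x-\alpha F^\perp)-\zeta^2,\qquad\text{and}\qquad\langle F(s),e\rangle=0\ \text{ if }\alpha G\ge\zeta.$$
*Then $\|W(x)-x\|\le Q\zeta$.*

*Proof.* We have $\|F(x)\|\le(1+1/Q)G$. If $\alpha G\ge\zeta$, the norms on the left of the tests (Z) and (B) are at least $(1-\delta)G$ and $G$, respectively. Since $1-\delta>\sqrt{\delta_1}$ and $\sigma<1$, such a step is rejected when $Q$ is large.

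For (A), convexity gives $f(s)\ge f(x)-\alpha G^2/Q^2-\zeta^2$. If $Q^2\ge2/\sigma$, an accepted step therefore has $(\alpha G)^2\le2\delta\zeta^2/\sigma$. In each case (2.1) gives the claim for large $Q$. □

The next lemma is the Kirszbraun–Valentine theorem applied to $x\mapsto x-2\kappa a$; see [16, Proposition 2] for its use in worst-case analysis.

**Lemma 2.3.** *Let $0<\kappa\le\frac12$. A subset of $\mathcal H\times\mathcal H$ whose elements satisfy $\langle a-a',x-x'\rangle\ge\kappa\|a-a'\|^2$ pairwise lies in the graph of a $\kappa$-inverse strongly monotone mapping $F:\mathcal H\to\mathcal H$. The mapping $I-F$ is a $(1/\kappa-1)$-Lipschitz pseudocontraction.*

Finally, let $h\in C^\infty(\mathbb R)$ vanish on $(-\infty,0]$ and satisfy $h''(t)=e^{-t-1/t}$ for $t>0$. Then $0\le h',h''\le1$, and all higher derivatives are bounded. For a family $u=(u_i)$ with finitely many positive entries, put
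$$\Theta(u)=\Big(1+\sum_ih(u_i)^2\Big)^{1/2}-1.$$
This function is convex and nondecreasing in each entry. In any finite number of variables it is $C^\infty$, and
$$\Theta(u)\le\|u_+\|,\qquad\|\nabla\Theta\|\le1,\qquad\|\nabla^2\Theta\|\le2,\qquad\partial_i\Theta=\frac{h(u_i)h'(u_i)}{1+\Theta(u)}.\tag{2.2}$$

## 3. Construction and divergence result

In this section we work under the following conditions.

**(Con 1)** One of the rules (Z), (A), (B) is fixed, together with its constants.

**(Con 2)** A sequence $\{\beta_n\}$ satisfying (1.4) is fixed.

**Theorem 3.1.** *For every $\varepsilon\in(0,1)$ there are a convex, Lipschitz, $C^\infty$ function $f$ on $\ell^2$ with $\min f=0$, and points $x_0,\hat v$ with $f(\hat v)>0$, such that $\Gamma=\arg\min f$ and the sequence*
$$x_{n+1}=\beta_n\hat v+(1-\beta_n)W(x_n)$$
*have the following properties.*

*(i) $\{x_n\}$ does not converge weakly, and $\liminf_n\operatorname{dist}(x_n,\Gamma)>0$.*

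*(ii) For infinitely many $n$, $\|x_n-\hat v\|\le\varepsilon\operatorname{dist}(\hat v,\Gamma)$ and $f(x_n)\ge(1-\varepsilon)f(\hat v)$.*

*(iii) For every $x$, the unanchored iterates $W^n(x)$ converge weakly to a point of $\Gamma$.*

The iteration will run in cycles. First, ordinary steps carry the iterate from near $\hat v$ along a spiral to a point with a large coordinate of high index. That coordinate switches on steep parts of $f$, which stall the line search while the anchor pulls the iterate back. The index tends to infinity, so each point has a neighbourhood meeting only finitely many steep parts. The spiral is modelled on Hundal's curve [12], and the steep parts imitate the kinks in [3].

*Proof.* Fix $0<\eta\le10^{-3}$, to be taken small in terms of $\varepsilon$, and put $b=\eta/8$.

**Step 1. A spiral and its half-spaces.** Let $Z$ have orthonormal basis $e_0,e_1,\dots$, and write $z(k)=\langle z,e_k\rangle$. Put
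$$\hat z=p_0=8e_0,\qquad p_1=5e_0+3e_1,\qquad p_2=e_0+3e_1,\qquad p_3=2e_1,$$
$$l_1(z)=z(0)-z(1)-2,\qquad l_2(z)=z(0)-1+\tfrac1{10}\Theta\big((z(k)-b)_{k\ge2}\big),\qquad l_3(z)=z(0)+z(1)-2.$$

Continue from $p_3$ by a polygon. For $k=1,2,\dots$, it passes from the positive $e_k$-axis to the positive $e_{k+1}$-axis in $2^{k+3}$ edges. Each edge turns through $\vartheta_k=\pi/2^{k+4}$ about the origin in the plane of $e_k,e_{k+1}$, and multiplies the norm by $\cos^2\vartheta_k$. Since $\sum2^{k+3}\vartheta_k^2<\frac12$, all vertices have norm in $[1,2]$.

For an edge $[V,V']$ in the $k$th plane, $V-V'=(1/\cos\vartheta_k-1)V'-t$, where $t\perp V'$ points in the direction of turning. Every later vertex $V''$ has $\langle t,V''\rangle\ge0$ and $\|V''\|\le\|V'\|$. Hence
$$a=\frac{V-V'}{\langle V-V',V'\rangle}$$
satisfies $\langle a,V'\rangle=1$ and $\langle a,V''\rangle\le1$. For the last edge in the $k$th plane, a direct calculation shows that
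$$\langle a,z\rangle\le1\quad\Longrightarrow\quad z(k)\le\vartheta_k(2+\|z\|).\tag{3.1}$$

To each edge attach the vectors $\frac1Ma,\frac2Ma,\dots,a$, with $M$ depending on the edge. List all these vectors in order as $a_4,a_5,\dots$. They are orthogonal to $e_0$. For $j\ge4$ put
$$l_j(z)=\langle a_j,z\rangle-1,\qquad\lambda_j=\frac{\eta}{100\max\{1,\|a_4\|,\dots,\|a_{j+1}\|\}}.$$
Take each $M$ so large that
$$\min\{\|a_{j+1}\|,\|a_{j+1}-a_j\|\}\le\lambda_j/18.\tag{3.2}$$

For $j\ge4$ let $p_j$ be the projection of $p_{j-1}$ onto $\{l_j\le0\}$. These points advance along the polygon, and
$$l_i(p_j)\le0\qquad(1\le i\le j).\tag{3.3}$$
Choose $j_0$ such that $p_j(0)=p_j(1)=0$ for $j\ge j_0$. For such $j$ there is $k_j\ge2$ with $p_j(k_j)\ge\frac12$, and $k_j\to\infty$.

**Step 2. A function whose iterates follow the spiral.** We choose weights $c_j\in(0,1]$ successively and set
$$g_j=\sum_{i\le j}c_i\,h\circ l_i,\qquad g=\sum_{i\ge1}c_i\,h\circ l_i,\qquad T_j=T_{g_j},\qquad T=T_g.$$
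The weights are always taken so small that $g$ is Lipschitz and $C^\infty$, and that $g$ and all $g_j$ have $\mu$-Lipschitz gradients. These functions are convex and nonnegative, and vanish at $0$.

By (3.3), $\nabla g_{j-1}=0$ on $[p_{j-1},p_j]$. At each $z\ne p_j$ of this segment, $\nabla g_j(z)$ is a positive multiple of $z-p_j$, of norm at most $\mu\|z-p_j\|$. Thus $T_j$ moves $z$ towards $p_j$ without passing it, and $T_j^\nu p_{j-1}\to p_j$.

We obtain integers $\nu_j$ with
$$\|T_j^{\nu_j}\hat z-p_j\|<\eta\tag{3.4}$$
by induction from $\nu_0=0$. If (3.4) holds for $j-1$ and $c_j$ is small, then $\|T_j^{\nu_{j-1}}\hat z-p_{j-1}\|<\eta$ by Lemma 2.1(ii). Nonexpansiveness of $T_j$ then gives (3.4) for all large $\nu_j$.

For $j\ge j_0$ we enlarge $\nu_j$ to obtain the following property: *if $\|z-\hat z\|\le12\eta$, there is $\bar z$ with*
$$\|T_j^{\nu_j}z-\bar z\|\le\lambda_j,\qquad\|\bar z-p_j\|\le14\eta,\qquad\langle a_i,\bar z\rangle\le1\quad(4\le i\le j+1).\tag{3.5}$$
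Indeed, $z'=T_j^{\nu_j}z$ is within $13\eta$ of $p_j$, so $\|z'\|\le3$. For large $\nu_j$, Lemma 2.1(iii) gives $\langle a_i,z'\rangle\le1+\lambda_j/6$ for $4\le i\le j$. Then (3.2) gives $\langle a_{j+1},z'\rangle\le1+\lambda_j/3$. Take $\bar z=z'/(1+\lambda_j/3)$.

Once $c_2$ is known, put
$$K=\frac{1540\,Q}{c_2h(b)h'(b)h(1)h'(1)},\qquad C_1=\delta(7+K)+1.$$
Let $\Pi_n=\prod_{i<n}(1-\beta_i)$, which decreases strictly to $0$. For $j\ge j_0$, once $\nu_j$ is known, choose $N_j\ge1$, strictly increasing in $j$, such that
$$20\nu_j\beta_n\le\lambda_j\qquad(n\ge N_j).\tag{3.6}$$
Let $N_j'$ be the least $n$ with $\Pi_n\le\eta\Pi_{N_{j+1}+\nu_j}$, and put $\gamma_j=2^{-j}\lambda_j/(C_1N_j')$. We require
$$\delta\nu_j\|\nabla(g-g_j)\|_\infty\le\lambda_j,\qquad\|\nabla(g-g_{j+1})\|_\infty\le\gamma_j.\tag{3.7}$$
These choices are not circular: $\nu_j$ is fixed before $c_{j+1}$, and $\gamma_j$ before $c_{j+2}$. Allotting the fraction $2^{-i}$ of each bound to the $i$th summand imposes finitely many conditions on each $c_i$.

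**Step 3. The cycles.** The first cycle starts at $N_{j_0}$. A cycle starting at $n_0\in[N_j,N_{j+1})$ has *level* $j$. For this cycle put $n_1=n_0+\nu_j$, and let $n_2$ be the least $n$ with $\Pi_n\le\eta\Pi_{n_1}$. Then $n_2\le N_j'$. The next cycle starts at $n_2$.

Call an index $n\in[n_1,n_2)$ *blocked* if $\Pi_n\le\frac{15}{16}\Pi_{n_1}$. Let $\mathcal B$ be the set of blocked indices, and $\mathcal B_k$ the set of those whose level $j$ has $k_j=k$. Each $\mathcal B_k$ is finite.

**Step 4. The function $f$.** We identify $\ell^2$ with $Z\oplus\ell^2(\mathcal B)\oplus\ell^2(\mathcal B)$ and write its points as $(z,y,\xi)$. The coordinate $\xi(n)$ will act as a clock that activates $y(n)$ at iteration $n$ only.

For $n\in\mathcal B$ put $d_n=\frac14\min\{\Pi_{n-1}-\Pi_n,\Pi_n-\Pi_{n+1}\}$. Choose a smooth $\chi_n:\mathbb R\to[0,1]$ that equals $1$ for $|t-\Pi_n|\le d_n$ and $0$ for $|t-\Pi_n|\ge2d_n$. Let
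$$m(\xi)=\sum_{n\in\mathcal B}\tau_nh\big(2^n\xi(n)-\Pi_{n+1}\big).$$
Take $\tau_n>0$ so small that $m$ is Lipschitz and $C^\infty$ with $\mu$-Lipschitz gradient, and that, for every blocked $n$ of level $j$,
$$(n+1)\delta4^n\tau_n<d_n,\qquad\sum_{i\in\mathcal B,\ i\ge n}2^i\tau_i\le\gamma_j.\tag{3.8}$$

Next choose $\varrho_k>0$ so small that $\varrho_k|\mathcal B_k|\le1/k$ and, for every $n\in\mathcal B_k$ of level $j$ and every $t$,
$$K\varrho_k\le(\gamma_j/Q)^2,\qquad2^n\varrho_k|\chi_n'(t)|\le1,\qquad K\varrho_k|\chi_n''(t)|\le\tau_nh''(t-\Pi_{n+1}).\tag{3.9}$$
The last condition can be met because $\chi_n$ has compact support in $(\Pi_{n+1},\infty)$. Define
$$R_k(y,\xi)=K\varrho_k\,\Theta\Big(\big(y(n)/\varrho_k+\chi_n(2^n\xi(n))\big)_{n\in\mathcal B_k}\Big),$$
$$\tilde l(z,y,\xi)=z(0)-1+\tfrac1{10}\Theta\big((z(k)-b+R_k(y,\xi))_{k\ge2}\big),$$
$$f(z,y,\xi)=\sum_{j\ne2}c_jh(l_j(z))+c_2h\big(\tilde l(z,y,\xi)\big)+m(\xi).$$

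We have $0\le R_k\le K(\|y|_{\mathcal B_k}\|+1/k)$. So every point has a neighbourhood on which $z(k)-b+R_k<0$ for all large $k$. There $\tilde l$ depends on finitely many coordinates, and hence $f$ is $C^\infty$. By (2.2) and (3.9), $f$ is Lipschitz.

To check convexity, put $u(n)=y(n)+\varrho_k\chi_n(2^n\xi(n))$ for $n\in\mathcal B_k$. As a function of $(z,u)$, the term $c_2h(\tilde l)$ is convex, and its derivative in each $u(n)$ lies in $[0,K]$. By the chain rule, its Hessian in $(z,y,\xi)$ is a positive semidefinite form plus a diagonal form in $\xi$ with entries of modulus at most $K\varrho_k4^n|\chi_n''|$. By (3.9), the Hessian of $m$ dominates this diagonal form. Thus $f$ is convex.

Set $\hat v=(\hat z,0,0)$. We have $f(z,y,\xi)\ge g(z)\ge0$ and $f(e_0,0,0)=0$, while $z(0)\le1$ on $\Gamma$. Hence $\operatorname{dist}(\hat v,\Gamma)=7$.

**Step 5. The clocks and the unblocked steps.** Consider the recursion
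$$z_{n+1}=\beta_n\hat z+(1-\beta_n)Tz_n.\tag{3.10}$$
Since $T$ is surjective, we can choose $z_0$ so that (3.10) gives $z_{N_{j_0}}=\hat z$. Let $y_0=0$ and $\xi_0(i)=2^{-i}$, and let $x_n=(z_n,y_n,\xi_n)$ be the iterates for $f$.

We claim that, on the search segment $\{x_n-\alpha F(x_n):0\le\alpha\le\delta\}$, the following hold for each $i\in\mathcal B$:

- $y(i)\le0$, with equality if $i>n$, and with equality at $x_n$ if $i=n$;
- $0\le2^i\xi(i)\le\Pi_n$, and $2^i\xi(i)>\Pi_n-d_i$ if $n\le i$.

At a point satisfying these conditions, $\chi_i(2^i\xi(i))$ is locally constant, with value $1$ if $i=n$ and $0$ otherwise. Hence $\partial f/\partial y(i)$ is nonnegative and vanishes for $i\ne n$. Also $\partial f/\partial\xi(i)$ lies in $[0,2^i\tau_i]$ and vanishes for $n>i$. So each trial step or update lowers $2^i\xi(i)$ by at most $\delta4^i\tau_i$, and the anchor then multiplies it by $1-\beta_n$. By (3.8), the total deficit for $n\le i$ stays below $d_i$. The claim follows by induction on $n$.

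If $n\notin\mathcal B$, all $R_k$ and their gradients vanish on the search segment. There $f$ has the same values and gradients as $g+m$. By Lemma 2.1(i), **(3.10) holds at every unblocked index**.

**Step 6. The blocked steps.** Let $n$ be blocked of level $j$, put $k=k_j$, and suppose that
$$\|z_n\|\le9,\qquad|z_n(1)|\le1,\qquad z_n(k)\ge2b,\qquad l_i(z_n)\le0\quad(4\le i\le j+1).\tag{3.11}$$
We show that
$$\|W(x_n)-x_n\|\le C_1\gamma_j.\tag{3.12}$$

Let $e$ be the unit vector of the coordinate $y(n)$. Write $F(x_n)=Ge+F^\perp$ with $F^\perp\perp e$, and put $P=h'(\tilde l(x_n))$. Both $l_1(z_n)$ and $l_3(z_n)$ are at most $z_n(0)-1\le\tilde l(x_n)$. By (3.7), (3.8), (3.11) and Step 5,
$$\|F^\perp\|\le5P+2\gamma_j.$$
At $x_n$ the inner $\Theta$ in $\tilde l$ is at most $1$ and the outer one is at most $10$. Thus (2.2) gives
$$KP\ge G\ge c_2P\cdot\frac1{10}\cdot\frac{h(b)h'(b)}{11}\cdot\frac{Kh(1)h'(1)}2=7QP.$$

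If $P\le\gamma_j$, then $\|F(x_n)\|\le(7+K)\gamma_j$, and (2.1) gives (3.12).

If $P>\gamma_j$, then $G\ge Q\|F^\perp\|$. Lowering $y(n)$ from $0$ changes $f$ by at most $K\varrho_k$, and $\partial f/\partial y(n)=0$ once $y(n)\le-\varrho_k$. By (3.9), Lemma 2.2 applies with $\zeta=\gamma_j/Q$, and (3.12) follows again.

**Step 7. One cycle.** Consider a cycle of level $j$ with $\|z_{n_0}-\hat z\|\le12\eta$. The first cycle has this property, and we show that it passes to the next one.

On $[n_0,n_1)$ the recursion (3.10) holds, so $\|z_n\|\le9$. By (3.6), (3.7) and nonexpansiveness,
$$\|z_{n_1}-T_j^{\nu_j}z_{n_0}\|\le\sum_{n=n_0}^{n_1-1}\big(20\beta_n+\delta\|\nabla(g-g_j)\|_\infty\big)\le2\lambda_j.$$
Take $\bar z$ from (3.5) for $z=z_{n_0}$. For $n_1\le n\le n_2$ put
$$t_n=\Pi_n/\Pi_{n_1},\qquad\bar z_n=t_n\bar z+(1-t_n)\hat z,\qquad E_n=\|z_n-\bar z_n\|.$$
Then $\bar z_{n+1}=\beta_n\hat z+(1-\beta_n)\bar z_n$ and $E_{n_1}\le3\lambda_j$.

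Suppose that $n_1\le n<n_2$ and $E_n\le4\lambda_j$. Since $t_n>\eta$,
$$z_n(k_j)\ge\eta\big(\tfrac12-14\eta\big)-\tfrac\eta{25}\ge\tfrac\eta4=2b.\tag{3.13}$$
We distinguish two cases.

*Case 1: $n$ is not blocked.* Then $\bar z_n(0)\le\frac12+14\eta$, $|\bar z_n(1)|\le14\eta$, and the last term of $l_2(\bar z_n)$ is at most $\frac3{10}$. So $l_1,l_2,l_3$ are negative at $\bar z_n$. Also $\langle a_i,\bar z_n\rangle\le t_n\le1$ for $4\le i\le j+1$. Hence $T_{j+1}\bar z_n=\bar z_n$, and (3.7) gives $E_{n+1}\le E_n+\delta\gamma_j$.

*Case 2: $n$ is blocked.* Then $\langle a_i,z_n\rangle\le\frac{15}{16}+4\lambda_j\|a_i\|<1$ for $4\le i\le j+1$. Moreover $\|z_n\|\le9$ and $|z_n(1)|\le1$. Together with (3.13), this gives (3.11). So $E_{n+1}\le E_n+C_1\gamma_j$ by (3.12).

As $N_j'C_1\gamma_j\le\lambda_j$, induction gives $E_n\le4\lambda_j$ on all of $[n_1,n_2]$. In particular,
$$\|z_{n_2}-\hat z\|\le\eta\|\bar z-\hat z\|+4\lambda_j\le12\eta.$$

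**Step 8. Proof of (i) and (ii).** In every cycle, $z_{n_0}(0)\ge8-12\eta$ and $z_{n_1}(0)\le15\eta$. So $\{x_n\}$ has no weak limit.

Let $\Gamma_0=\{g=0\}$. Then $\operatorname{dist}(x_n,\Gamma)\ge\operatorname{dist}(z_n,\Gamma_0)$. Within the cycles, the projection of $z_n$ onto $\Gamma_0$ has norm at most $9$. By (3.1) and (3.13),
$$\operatorname{dist}(z_n,\Gamma_0)\ge\eta/4-11\vartheta_{k_j}\qquad(n_1\le n<n_2).$$
Between $n_0$ and $n_1$ this distance increases by at most $\lambda_j$ in total, by (3.6) and (3.10). Hence $\liminf\operatorname{dist}(x_n,\Gamma)\ge\eta/5$, which proves (i).

By Step 5, $\|\xi_n\|\le\Pi_n\to0$. By (3.12), $\|y_{n+1}\|\le(1-\beta_n)\|y_n\|+r_n$ with $\sum r_n\le\sum_jN_j'C_1\gamma_j<\infty$, so $y_n\to0$. Thus $\|x_{n_0}-\hat v\|\le13\eta$ in all late cycles. Moreover,
$$f(\hat v)=(c_1+c_3)h(6)+c_2h(7),\qquad f(x_{n_0})\ge(c_1+c_3)h(6-24\eta)+c_2h(7-24\eta).$$
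This gives (ii) when $\eta$ is small in terms of $\varepsilon$ alone.

**Step 9. Proof of (iii).** We use the standard arguments of [1, 8]. Now let $x_{n+1}=W(x_n)$, with accepted steps $\alpha_n$ and trial points $s_n$, and let $q\in\Gamma$.

For (Z), put $a=F(x_n)$ and $d=\alpha_na+F(s_n)$. The test gives $2\langle a,d\rangle\ge\|d\|^2+(1-\delta_1)\|a\|^2$. Convexity gives $\langle d,x_n-q\rangle\ge f(s_n)+\alpha_n\langle d-\alpha_na,a\rangle$. Therefore
$$\|x_{n+1}-q\|^2\le\|x_n-q\|^2-\alpha_nf(s_n)-\big(\tfrac{1-\delta_1}2-\delta\big)\alpha_n^2\|F(x_n)\|^2.$$
For (A) and (B), we have $f(x_n)-f(x_{n+1})\ge\min\{\sigma,1-\sigma\}\alpha_n\|F(x_n)\|^2$ and
$$\|x_{n+1}-q\|^2\le\|x_n-q\|^2-2\alpha_nf(x_n)+\alpha_n^2\|F(x_n)\|^2.$$
In all cases $\|x_n-q\|$ converges, $\sum\alpha_nf(s_n)<\infty$ and $\alpha_nF(x_n)\to0$.

If $\sum\alpha_n<\infty$, then $\{x_n\}$ converges in norm, because $F$ is bounded. Its limit is a zero of $F$, since otherwise $\alpha_n$ would stay away from $0$.

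If $\sum\alpha_n=\infty$, then $\liminf f(s_n)=0$. The differences $f(s_{n+1})-f(s_n)$ tend to $0$ and are $O(\alpha_n+\alpha_{n+1})$. For fixed $r>0$, each late passage of $f(s_n)$ from below $r$ to above $2r$ therefore contributes at least a fixed positive amount to $\sum\alpha_nf(s_n)$. Hence $f(s_n)\to0$. All weak cluster points of $\{x_n\}$ lie in $\Gamma$, and Opial's lemma completes the proof. □

Applying rule (Z) to the special case of Section 1 gives the following.

**Corollary 3.2.** *For every admissible choice of parameters and every $\varepsilon\in(0,1)$, there are a consistent problem (1.1) on $\ell^2$ with $\varphi_1$ of class $C^\infty$, $\varphi_2=I$ and $\phi_i=\psi_i=0$, and points $x_0$ and $\hat v\notin\Gamma$, such that the sequence (1.3) has no weak limit and*
$$\limsup_n\|x_n-proj_\Gamma(\hat v)\|\ge(1-\varepsilon)\|\hat v-proj_\Gamma(\hat v)\|.$$

The recursion in [18, (3.22)] is valid for continuous data, and it bounds this upper limit by $\|\hat v-proj_\Gamma(\hat v)\|$. So the constant $1$ in that elementary bound is optimal.

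**Remark 3.3.** The gap in [18] is the passage to (3.26)–(3.29) there. With $u_n=J_1x_n$, the preceding estimate only gives $\alpha_n\|u_n-\varphi_1(u_n)\|\to0$, and $\alpha_n$ need not be bounded away from $0$.

Suppose that $\varphi_1,\varphi_2$ are uniformly continuous on bounded sets, as is automatic in finite dimensions. Then the usual argument [6, 13] closes the gap. If $\alpha_n<\delta$, the last rejected point $s_n'$ satisfies
$$\sqrt{\delta_1}\,\|u_n-\varphi_1(u_n)\|<\|\varphi_1(u_n)-\varphi_1(s_n')\|,\qquad\|u_n-s_n'\|=\epsilon^{-1}\alpha_n\|u_n-\varphi_1(u_n)\|\to0.$$
Hence $u_n-\varphi_1(u_n)\to0$, and then $u_n-\varphi_1(s_n)\to0$ by (1.2). The same reasoning applies to $\varphi_2$ and along subsequences, and the rest of the proof in [18] goes through.

## 4. Lipschitz data and slow convergence result

For Lipschitz pseudocontractions, Remark 3.3 shows that the residual
$$\mathcal R(x)=\|x-J_1x\|+\|x-\varphi_1(x)\|+\|Ax-J_2Ax\|+\|Ax-\varphi_2(Ax)\|$$
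tends to $0$ along (1.3). We now show that it can do so arbitrarily slowly. The auxiliary notation of Section 3 is not used here.

**Theorem 4.1.** *Fix $\kappa_1,\kappa_2$ and parameters that are admissible for $\|A\|=1$. Let $L\ge1$ and $\delta L>\sqrt{\delta_2}$. For every sequence $\varepsilon_n\to0$ there are a problem (1.1) on separable Hilbert spaces, with $\|A\|=1$, $L$-Lipschitz $\varphi_1,\varphi_2$ and $0\in\Gamma$, and points $x_0,\hat v$ in the unit ball, such that $\mathcal R(x_n)\ge\varepsilon_n$ for infinitely many $n$.*

*Proof.* Put $\kappa=1/(L+1)$ and $\lambda=1+\sqrt{\delta_2}/\delta$, so that $\kappa\lambda<1$. Let $t(\theta)=\beta\theta(1+\theta)/2$. We take $\phi_1=\phi_2=0$, $\psi_2=0$ and $\varphi_1=I$. The spaces are $\mathcal H_1=E$ and $\mathcal H_2=E^3\oplus\mathbb R$, and $A$ embeds $E$ as the first factor.

**Step 1. Prescribing the outcome of the line search.** We show that there are $K_0\ge1$ and $\eta_0\in(0,1]$ with the following property. Suppose that bounded linear operators $B,D$ on $E$ satisfy
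$$\langle Bu,u\rangle\ge K_0\|Du\|^2,\qquad\|Bu\|\le\eta_0\|Du\|.\tag{4.1}$$
Let $\theta_n\in\{\delta,\delta\epsilon\}$ and $u_n\in E$ be given, with each $Du_n$ at positive distance from $\{0\}\cup\{Du_i:i\ne n\}$. Then there is a $\kappa$-inverse strongly monotone $F$ with $F(0)=0$ such that, for $\varphi_2=I-F$,
$$\beta A^*(Au_n-W_2Au_n)=t(\theta_n)Bu_n,\qquad\|F(Au_n)\|\ge\|Du_n\|.\tag{4.2}$$

Put $r_0=\delta_2^{-1/2}$, $r_{\delta\epsilon}=(1-\delta\epsilon)r_0$ and $r_\delta=(1-\delta)r_0+\sqrt{1+\delta_2-\delta^2}$. For $\theta\in\{0,\delta\epsilon,\delta\}$ define values and points in $E^3$ by
$$V(u,\theta)=\big(Bu,(1-\lambda\theta)Du,r_\theta Bu\big),\qquad X(u,\theta)=(u,0,0)-\theta V(u,0).$$
For these data the test (1.2) reads
$$\|V(u,\theta)-(1-\theta)V(u,0)\|^2\le\delta_2\|V(u,0)\|^2=(1+\delta_2)\|Bu\|^2+\delta_2\|Du\|^2.$$
It holds for $\theta=\delta\epsilon$, and it holds with equality for $\theta=\delta$.

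For two pairs $(u,\theta)$ and $(u',\theta')$, put $p=Du-Du'$, $q=\theta'Du'-\theta Du$ and
$$\mathcal Q=\langle V-V',X-X'\rangle-\kappa\|V-V'\|^2.$$
Since $\kappa\lambda<1$, there are $c,C>0$ such that the second components contribute
$$\langle p+\lambda q,q\rangle-\kappa\|p+\lambda q\|^2\ge2c\|q\|^2-C\|p\|^2.$$
The term $\langle B(u-u'),u-u'\rangle$ is at least $K_0\|p\|^2$. Every other term is an inner product of two linear combinations of $Bu$ and $Bu'$. If $\theta=\theta'$, these are multiples of $B(u-u')$. If $\theta\ne\theta'$, then $Du$ and $Du'$ are linear combinations of $p$ and $q$. In both cases the other terms are $O(\eta_0^2)(\|p\|^2+\|q\|^2)$. For large $K_0$ and small $\eta_0$ we get
$$\mathcal Q\ge c(\|p\|^2+\|q\|^2).$$

Restrict the data to $u\in\{0,u_0,u_1,\dots\}$. By the separation hypothesis, there are $\sigma_n>0$ such that $\mathcal Q\ge\sigma_n$ between $(u_n,\delta)$ and every other pair. Give every point the last coordinate $0$. Give the value at $(u_n,\delta)$ the last coordinate $\sqrt{\sigma_n}$ if $\theta_n=\delta\epsilon$, and give all other values the last coordinate $0$.

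As $(\sqrt{\sigma_n}-\sqrt{\sigma_i})^2\le\max\{\sigma_n,\sigma_i\}$, Lemma 2.3 still applies and yields $F$. The step $\delta$ is now rejected exactly when $\theta_n=\delta\epsilon$. This proves (4.2), and $\varphi_2$ is $L$-Lipschitz.

Consequently, for a linear $\psi_1$, the algorithm can be made to follow any recursion
$$x_{n+1}=\beta_n\hat v+(1-\beta_n)M_{\theta_n}x_n,\qquad M_\theta=(I-t(\theta)B)(I-\omega_1\psi_1),\tag{4.3}$$
for which the points $u_n=(I-\omega_1\psi_1)x_n$ satisfy the separation hypothesis.

**Step 2. A finite sequence of steps that raises the residual.** We carry one basis vector to the next by long products of contractions, a device familiar from [14].

For $i_0\ge1$ and odd $J>i_0$, let $E_J$ have orthonormal basis $e_{i_0},\dots,e_J$, and put $\Lambda e_i=2^{-i}e_i$. For $i_0<i\le J$, let $\Omega_i$ be the skew operator supported on the plane of $e_i,e_{i-1}$ with $\Omega_ie_i=\pi2^{-i-1}e_{i-1}$. Set
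$$\Omega^{\delta}=\sum_{i\text{ even}}\Omega_i,\qquad\Omega^{\delta\epsilon}=\sum_{i\text{ odd}}\Omega_i.$$
The two equations $S+t(\theta)S'=-\Omega^\theta$ determine skew tridiagonal operators $S,S'$. They satisfy $\|Su\|+\|S'u\|\le C_0\|\Lambda u\|$. The constant $C_0$, and the constants $C$ below, do not depend on $i_0$ or $J$. Define
$$D=\frac{2C_0}{\eta_0}\Lambda,\qquad B=S'+K_0D^2,\qquad\omega_1\psi_1=S+\frac{(C_0+1)^2\kappa_1}{\omega_1}\Lambda^2.$$

For large $i_0$, (4.1) holds and $\|\omega_1\psi_1u\|\le(C_0+1)\|\Lambda u\|\le\frac18\|u\|$. Hence $\psi_1$ is $\kappa_1$-inverse strongly monotone, and both factors of $M_\theta$ are nonexpansive. Since $B$ and $\psi_1$ are tridiagonal,
$$\|(M_\theta-I-\Omega^\theta)e_i\|\le C4^{-i}.\tag{4.4}$$

The *$J$-word* consists, for $i=J,J-1,\dots,i_0+1$ in turn, of $2^i$ steps with $\theta=\delta$ if $i$ is even and $\theta=\delta\epsilon$ if $i$ is odd. Its length is less than $2^{J+1}$. On the plane of $e_i,e_{i-1}$, the corresponding $M_\theta$ differs from $\exp\Omega_i$ by $O(4^{-i})$, and $\exp(2^i\Omega_i)e_i=e_{i-1}$. By nonexpansiveness, the word carries $e_J$ to within $C2^{-i_0}$ of $e_{i_0}$. Fix $i_0$ so that this error is at most $\frac18$.

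**Step 3. Placing the words in time.** Let $m_0=0$ and $m_{n+1}=(1-\beta_n)(m_n+1)$. Since $\beta_n\to0$, we have $m_n\to\infty$. Infinitely many $n$ satisfy
$$\sum_{i=n}^{n+\lfloor m_n^{2/3}\rfloor}\beta_i\le\frac1{16}.\tag{4.5}$$
Otherwise $n'=n+\lfloor m_n^{2/3}\rfloor+1$ would satisfy $m_{n'}\le e^{-1/16}m_n+m_n^{2/3}+1<m_n$ for all large $n$. Iterating this contradicts $m_n\to\infty$.

Suppose that $r-1$ words have been placed and end by time $N$. Choose a large $n>N$ satisfying (4.5), and an odd $J=J_r$ with $m_n^{2/3}/8<2^J\le m_n^{2/3}/2$. Use $\theta=\delta$ on $[N,n)$, then run the $J$-word, and call its end time $N_r$.

Consider (4.3) in $E_J$ with $x_0=\hat v=e_J$. Since $\Omega^\delta e_J=0$, (4.4) gives $\|M_\delta e_J-e_J\|\le C4^{-J}$ and $\|M_{\delta\epsilon}e_J-e_J\|\le C2^{-J}$. Hence, if $n$ is large enough,
$$\|x_n-e_J\|\le C(4^{-J}m_n+2^{-J}N)\le\tfrac18.$$
During the word the anchor contributes an error of at most $\frac18$, by (4.5). Therefore $\|x_{N_r}-e_{i_0}\|\le\frac38$ and $\|u_{N_r}-e_{i_0}\|\le\frac12$. It follows that
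$$\|Du_{N_r}\|\ge c_*:=C_02^{-i_0}/\eta_0.$$
We also take $n$ so large that $\varepsilon_i\le\kappa c_*2^{-r}$ for all $i\ge n$.

Finally, let $E=\mathbb R\oplus\bigoplus_{r\ge1}E_{J_r}$, with the operators acting blockwise. In the $r$th block take $x_0=\hat v=2^{-r}e_{J_r}$. On $\mathbb R$ take $D=\eta_0/K_0$, $B=\eta_0^2/K_0$, $\psi_1=0$, $x_0=\frac12$ and $\hat v=0$. Then (4.1) holds, and $x_0,\hat v$ lie in the unit ball.

The scalar coordinate of $Du_n$ is positive and strictly decreasing, so the separation hypothesis holds. By Step 1, the algorithm follows (4.3). Since $F$ is $\kappa^{-1}$-Lipschitz,
$$\mathcal R(x_{N_r})\ge\|x_{N_r}-u_{N_r}\|+\|F(Ax_{N_r})\|\ge\kappa\|F(Au_{N_r})\|\ge\kappa c_*2^{-r}\ge\varepsilon_{N_r}$$
for every $r$. □
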